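# Group Forward–Backward Selection for General Convex Functions without Restricted Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guarantees for greedy feature selection with a general convex objective rest on restricted strong convexity and smoothness, and the number of selected features grows with the resulting condition number. We show that both assumptions can be dropped when many tasks share $k$ relevant groups and the nonzero coefficients carry independent perturbations. Let $\omega$ be the ratio of the size of a group's coefficient vector to the size of the perturbation in one entry. (1) For arbitrary convex losses, a new forward–backward algorithm fits almost all tasks with $\widetilde O(k\omega)$ groups, with only doubly logarithmic dependence on the accuracy. (2) The factor $k\omega$ is optimal: a small constant multiple of it requires exponentially many oracle queries, unconditionally. (3) Plain forward selection also needs no curvature assumption, but its dependence on the accuracy is logarithmic, and this is tight.

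**Keywords:** group sparsity; forward–backward greedy algorithm; convex optimization; multi-task learning; smoothed analysis

**MSC:** 90C25; 68Q25; 68Q87; 94A12

## 1. Introduction

Group feature selection seeks a vector with few nonzero groups that makes a convex loss small:
$$\min_\beta Q(\beta)\quad\text{s.t.}\quad \|\beta\|_{2,0}\le k. \tag{1}$$
The problem is NP-hard even for least squares [1], so greedy methods are widely used. Zhang [2] added backward steps that remove earlier mistakes. Liu, Fujimaki and Ye [3] analyzed this scheme for convex smooth functions. Group versions were developed by Qian et al. [4] and by Peng, Zheng and Huang [5], whose Group-FoBa-OMP algorithm is our starting point. The aim of [5] is to use groups and backward steps to handle general convex objectives under weak assumptions.

All these analyses need restricted strong convexity and smoothness constants $\rho_-$ and $\rho_+$, and they pay for the ratio $\kappa=\rho_+/\rho_-$. Forward selection reaches accuracy $\varepsilon$ with $O(\kappa k\log(1/\varepsilon))$ features [6], and there are analogous results for groups [7]. Axiotis and Sviridenko [8] obtained $O(\kappa k)$. Under a small-set expansion hypothesis, no polynomial-time algorithm can lower the exponent of $\kappa$ in the worst case [9].

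Randomness in the signal is known to help for least squares. Average-case analyses of multichannel recovery weaken the conditions on the design [10,11]. Subspace methods need only linear independence when at least $k$ noiseless tasks share one design [12]. Chandrasekaran, Meka and Stavropoulos [13] treat arbitrary designs with a random support, with doubly logarithmic dependence on the condition number. These arguments rely on linear algebra, and we know of no counterpart for arbitrary convex functions.

We consider $b$ tasks with losses
$$Q_t(\beta)=f_t(\beta-\beta_t^*),\qquad t=1,\dots,b, \tag{2}$$
where the $f_t$ are arbitrary convex functions and the $\beta_t^*$ share a support of at most $k$ groups. This includes linear regression with additive noise under any convex loss, with different designs in different tasks. Stacking the tasks gives an instance of (1). As in smoothed analysis [14], an adversary chooses the functions, the support and the coefficients, and the coefficients on the support are then perturbed.

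The contributions are as follows. (1) We give an algorithm whose model size is $\widetilde O(k\omega)$, with no strong convexity, smoothness or incoherence assumption. Here $\omega=1$ for centered Gaussian scalar coefficients of equal variance. (2) We prove an $\Omega(k\omega)$ oracle lower bound. (3) We analyze plain forward selection and show that its dependence on the accuracy is worse. (4) We obtain exact support recovery from identifiability alone.

Several ingredients are classical. The forward analysis combines Stein's integration by parts [15] with the weak submodularity argument of [16,17]. The backward test uses anti-concentration in the spirit of [18]. The lower bound hides a random set from the oracle, as in [19].

## 2. Materials and Methods

### 2.1. Algorithm

The $d$ coordinates are partitioned into groups $G_1,\dots,G_m$. We write $v_j$ for the $j$-th block of $v$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb R^F$ for the vectors supported on the groups in $F$. The letter $C$ denotes an absolute constant.

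**Model.** Fix a nonempty set $S$ of at most $k$ groups, convex functions $f_t:\mathbb R^d\to\mathbb R$, and vectors $\bar\beta_t\in\mathbb R^S$. Let
$$\beta_t^*=\bar\beta_t+\sigma\xi_t,\qquad \xi_t\in\mathbb R^S .$$
The entries of the $\xi_t$ on $S$ are i.i.d. They are either standard Gaussian or standard Laplace, with density $e^{-|x|}/2$. Suppose that
$$\|\bar\beta_{t,j}\|^2+\sigma^2|G_j|\le R^2\quad(j\in S),\qquad\text{and put }\omega=R/\sigma\ge1 .$$

The algorithm has access to the functions $Q_t$ in (2), and knows $k,\sigma,R$. It is also given target levels $\eta_t\ge Q_t(\beta_t^*)=f_t(0)$ that do not depend on the perturbation. In regression, $\eta_t$ is a bound on the loss of the noise.

Fix $\varepsilon>0$ and $0<\delta\le1/2$. Let $M\ge\varepsilon$ satisfy $\mathbb P(Q_t(0)>\eta_t+M)\le\delta/60$ for every $t$.

**Parameters.** Put $\delta_0=\delta/15$. For $L\ge1$, let
$$\Lambda(L)=17\omega\log(120\omega kL/\delta_0),\qquad s(L)=\lceil4kL\Lambda(L)\rceil\,\bigl(1+\lceil\log(1/\delta_0)\rceil\bigr).$$
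Define, in this order,
$$L_1=1+\log\frac M\varepsilon,\quad s_1=s(L_1),\quad a=\frac{12k\Lambda(L_1)}{\delta_0},\quad \theta=\frac{\delta_0}{4\omega^2s_1},\quad L_2=\log\frac{2a}{\theta},\quad s_2=s(L_2).$$

A *state* is a pair $Z=(F,W)$ of sets of groups with $F\subseteq W$. Groups in $F$ are free and groups in $W\setminus F$ are penalized. The value of task $t$ in this state is
$$\varphi_t(F,W)=\inf_{\beta\in\mathbb R^W}\Big\{\frac\theta\varepsilon\,\bigl(Q_t(\beta)-\eta_t\bigr)_++\frac1\sigma\sum_{j\in W\setminus F}\|\beta_j\|\Big\}. \tag{3}$$
As in [2–5], convex subproblems are assumed to be solved exactly. For a threshold $c>0$, let $u_c(Z)$ be the fraction of tasks with $\varphi_t(Z)>c$, and let
$$h_{c,L}(v)=\min\{1,L^{-1}\log_+(v/c)\},\qquad \Psi_{c,L}(Z)=\frac1b\sum_t h_{c,L}(\varphi_t(Z)).$$

> **Algorithm 1.**
>
> 1. Set $T=\{1,\dots,m\}$.
> 2. Set $F=W=\emptyset$.
> 3. *Penalized forward steps.* Repeat $s_1$ times: choose $j\in T$ minimizing $\Psi_{a,L_1}(F,W\cup\{j\})$, and add it to $W$.
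> 4. *Free forward steps.* Repeat $s_2$ times: choose $j\in T$ minimizing $\Psi_{\theta,L_2}(F\cup\{j\},W\cup\{j\})$, and add it to $F$ and $W$.
> 5. *Backward steps.* For each $j\in W\setminus F$ in turn: if $u_\theta(F,W\setminus\{j\})>u_\theta(F,W)+\delta_0/s_1$, remove $j$ from $T$ and return to step 2. Otherwise remove $j$ from $W$.
> 6. Output $F$.

A forward step may choose a group that is already present, and does nothing if $T$ is empty. The three stages have the following roles.

- Step 3 finds a working set that fits most tasks with coefficients of polynomial size.
- Step 4 frees a few groups, until the penalized coefficients are much smaller than $\sigma$.
- Step 5 removes the penalized groups. A true group is rarely both indispensable and tiny, because its coefficient fluctuates on the scale $\sigma$. A group that is both on many tasks is therefore excluded permanently.

### 2.2. Theoretical Results

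**Theorem 1.** *Let $D=(s_1+s_2)\log(2m+1)+\log(6k/\delta)$ and suppose that $b\ge45(s_1+s_2)D/\delta$. Algorithm 1 solves $O(m^2(s_1+s_2)b)$ programs of the form (3) and returns a set $F$ with $|F|\le s_2$. With probability at least $1-\delta$,*
$$\inf_{\beta\in\mathbb R^F}Q_t(\beta)\le\eta_t+\varepsilon\qquad\text{for all but at most }\delta b\text{ tasks}. \tag{4}$$
*With $\lambda=\log(2k\omega L_1/\delta)$, the parameters satisfy*
$$s_2=O\bigl(k\omega\lambda^2\log(2/\delta)\bigr),\qquad s_1=O\bigl(k\omega L_1\lambda\log(2/\delta)\bigr).$$

Thus the model size does not depend on the number of groups. It depends on the functions $f_t$ only through $\log\log(M/\varepsilon)$. The required number of tasks is $\widetilde O(k^2\omega^2L_1^2\delta^{-1}\log m)$.

The next theorem shows that the factor $k\omega$ cannot be improved, even for smooth losses and even if each task may use its own support. A *query* returns the value and gradient of some $Q_t$ at a point, or the value of a program (3).

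**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\bar x\in\mathbb R^q$, $R^2=\|\bar x\|^2+\sigma^2q$, and $\omega=R/\sigma\ge100$. For all $k$ and $b$ there is a distribution over instances of the model, with groups of size $q$ and $\bar\beta_{t,j}=\bar x$ on $S$, such that:*

1. *Every $f_t$ is $1$-Lipschitz in each group and has a $(2/\sigma)$-Lipschitz gradient.*
2. *Suppose a randomized algorithm makes at most $N$ queries and outputs vectors $\hat\beta_t$ with at most $k\omega/100$ nonzero groups each. With probability at least $1-(N+2b)e^{-c_0k}$, it has $Q_t(\hat\beta_t)\ge\eta_t+kR/10$ for every $t$.*

Finally, when no target levels are available, one can use *plain forward selection*. It repeatedly adds the group that most decreases $\Phi(F)=b^{-1}\sum_t\inf_{\mathbb R^F}Q_t$.

**Theorem 3.** *Suppose that each $f_t$ is bounded below and $K$-Lipschitz in each group. For $0<\varepsilon\le KkR$, put*
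$$\Lambda=17\omega\log(160\omega KkR/\varepsilon),\qquad s=\lceil k\Lambda\log(4KkR/\varepsilon)\rceil .$$
*If $b\ge Ck(k\Lambda K\sigma/\varepsilon)^2s\log(2m/\delta)$, then with probability at least $1-\delta$, $s$ steps of plain forward selection give*
$$\Phi(F)\le\frac1b\sum_tQ_t(\beta_t^*)+\varepsilon .$$

We use two standard facts. If $g$ is $K$-Lipschitz and $\xi$ has i.i.d. standard Gaussian or Laplace entries, the Poincaré inequality and the concentration that it implies [20] give
$$\operatorname{sd}(g(\xi))\le2K,\qquad \mathbb P\bigl(|g(\xi)-\mathbb Eg(\xi)|>Kr\bigr)\le2e^{-r/C}. \tag{5}$$
For independent $X_t\in[0,1]$, each of the inequalities
$$\sum X_t\le2\sum\mathbb EX_t+D,\qquad \sum\mathbb EX_t\le2\sum X_t+2D \tag{6}$$
fails with probability at most $e^{-D}$. This follows from Markov's inequality, since $\mathbb Ee^{X_t}\le e^{2\mathbb EX_t}$ and $\mathbb Ee^{-X_t}\le e^{-\mathbb EX_t/2}$.

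The proofs require three lemmas. The first bounds a derivative by a decrease in function value, and so takes the place of smoothness.

**Lemma 1.** *Let $x=\bar x+\sigma\xi\in\mathbb R^q$, where $\|\bar x\|^2+\sigma^2q\le R^2$. Let $\psi$ be either Lipschitz, or bounded, quasiconvex and locally Lipschitz. Let $\tilde\psi\le\psi$ be square integrable. For $0<\tau\le1$ and $\Lambda=17\omega\log(20\omega/\tau)$,*
$$\mathbb E\langle x,\nabla\psi(x)\rangle\le\Lambda\,\mathbb E(\psi-\tilde\psi)+\Lambda\operatorname{sd}(\tilde\psi)+\tau\operatorname{sd}(\psi).$$

**Proof.** Put $\chi_i=\xi_i$ in the Gaussian case and $\chi_i=\operatorname{sign}\xi_i$ in the Laplace case. Integration by parts in each coordinate gives
$$\mathbb E\langle x,\nabla\psi\rangle=\mathbb E[\zeta\psi],\qquad \zeta=\sum_i\frac{\bar x_i}{\sigma}\chi_i+\sum_i(\xi_i\chi_i-1),\qquad \mathbb E\zeta=0 .$$
In the quasiconvex case the integrals converge absolutely, because $\psi$ has uniformly bounded variation along lines.

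For $|r|\le1/4$ we have $\mathbb Ee^{r(\xi_i\chi_i-1)}\le e^{2r^2}$, and for all $r$ we have $\mathbb Ee^{r\chi_i}\le e^{r^2/2}$. The Cauchy–Schwarz inequality gives $\mathbb Ee^{\pm\zeta/(8\omega)}\le e^{1/16}$. Hence $\mathbb P(|\zeta|>r)\le3e^{-r/(8\omega)}$. Integrating this tail, with $B=16\omega\log(20\omega/\tau)$, yields
$$\|\zeta\|_{L^2}\le20\omega,\qquad \|(\zeta-B)_+\|_{L^2}\le20\omega e^{-B/(16\omega)}=\tau .$$

Let $\zeta_1=\min(\zeta,B)$. Then $\zeta_1-\mathbb E\zeta_1\le B+\tau\le\Lambda$ and $\operatorname{sd}(\zeta_1)\le20\omega\le\Lambda$. Now write
$$\mathbb E[\zeta\psi]=\operatorname{Cov}(\zeta_1,\psi-\tilde\psi)+\operatorname{Cov}(\zeta_1,\tilde\psi)+\operatorname{Cov}((\zeta-B)_+,\psi).$$
The first term is at most $\Lambda\mathbb E(\psi-\tilde\psi)$, because $\psi-\tilde\psi\ge0$. Cauchy–Schwarz bounds the other two. □

The second lemma shows that the true groups offer progress on unsolved tasks.

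**Lemma 2.** *Let $Z=(F,W)$ be a deterministic state, and consider either of the cases*

*(i) $(c,L)=(a,L_1)$ and $Z^j=(F,W\cup\{j\})$;*

*(ii) $(c,L)=(\theta,L_2)$ and $Z^j=(F\cup\{j\},W\cup\{j\})$.*

*Then, with $h=h_{c,L}$, every task satisfies*
$$\mathbb P\bigl(c<\varphi_t(Z)<ce^L\bigr)\le L\Lambda(L)\sum_{j\in S}\mathbb E\bigl[h(\varphi_t(Z))-h(\varphi_t(Z^j))\bigr]+\frac{\delta_0}3 .$$

**Proof.** Regard $\varphi=\varphi_t(Z)$ as a function of $x=\beta_t^*\in\mathbb R^S$. The expression minimized in (3) is jointly convex in $(\beta,x)$, so $\varphi$ is convex. It is finite and nonnegative, and $\varphi(0)=0$ because $f_t(0)\le\eta_t$. Thus $\langle x,\nabla\varphi\rangle\ge\varphi$ almost everywhere.

The function $\psi=h\circ\varphi$ is quasiconvex and locally Lipschitz, with values in $[0,1]$. Its gradient vanishes almost everywhere on $\{\psi\in\{0,1\}\}$. Therefore, almost everywhere,
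$$\mathbf 1\{c<\varphi<ce^L\}\le L\sum_{j\in S}\langle x_j,\nabla_j\psi\rangle. \tag{7}$$

Fix $j\in S$, condition on the other blocks of $x$, and put $\tilde\psi=h(\varphi_t(Z^j))\le\psi$. In the state $Z^j$, translating both $x_j$ and $\beta_j$ by $v$ leaves the loss unchanged.

- In case (i), the penalty changes by at most $\|v\|/\sigma$. Since $h$ is $1/(aL)$-Lipschitz, (5) gives $\operatorname{sd}(\tilde\psi)\le2/(aL)$.
- In case (ii), the penalty is also unchanged, so $\operatorname{sd}(\tilde\psi)=0$.

Apply Lemma 1 with $\tau=\delta_0/(6kL)$, for which $\Lambda=\Lambda(L)$, and substitute into the expectation of (7). The terms involving $\operatorname{sd}(\psi)$ total at most $kL\tau=\delta_0/6$. Those involving $\operatorname{sd}(\tilde\psi)$ total at most $2k\Lambda(L_1)/a=\delta_0/6$. □

The third lemma protects the true groups in the backward steps.

**Lemma 3.** *For a deterministic state $(F,W)$ and $j\in S\cap(W\setminus F)$,*
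$$\mathbb P\bigl(\varphi_t(F,W)\le\theta<\varphi_t(F,W\setminus\{j\})\bigr)\le\omega^2\theta .$$

**Proof.** Condition on all blocks of $\beta_t^*$ except $x=\beta^*_{t,j}\in\mathbb R^q$, where $q=|G_j|\le\omega^2$. Write $g(x)=\varphi_t(F,W\setminus\{j\})$. Then
$$\varphi_t(F,W)=\min_v\{g(x-v)+\|v\|/\sigma\}.$$
The minimum is attained because $g$ is continuous and nonnegative.

Let $A_0=\{g\le\theta\}$ and $A_i=A_{i-1}+[-\theta\sigma,\theta\sigma]e_i$ for $1\le i\le q$. These sets are convex, and the event in question implies $x\in A_q\setminus A_0$. Every line parallel to $e_i$ meets $A_i\setminus A_{i-1}$ in a set of length at most $2\theta\sigma$. The entries of $x$ are independent with densities at most $1/(2\sigma)$. Thus each difference has probability at most $\theta$, and summing over $i$ proves the claim. □

**Proof of Theorem 1.** Each restart removes a group from $T$, so there are at most $m$ restarts. This gives the number of programs. The size bounds follow from the definitions, since $\Lambda(L_1),\Lambda(L_2)=O(\omega\lambda)$ and $L_2=O(\lambda)$. Put $s=s_1+s_2$, so that $D/b\le\delta_0/(3s)$.

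*An event uniform over states.* For a deterministic state $Z$ and either case of Lemma 2, let $v(Z)$ be the fraction of tasks with $c<\varphi_t(Z)<ce^L$. Let $g_j(Z)=\Psi_{c,L}(Z)-\Psi_{c,L}(Z^j)$. Both are averages of independent variables in $[0,1]$.

There are at most $(2m+1)^s$ states with $|W|\le s$. We apply (6), Lemma 3 and a union bound over at most $6k(2m+1)^s$ events. With probability at least $1-\delta$, the following hold for all these states:

- (a) $v\le2\mathbb Ev+D/b$ and $\mathbb Eg_j\le2g_j+2D/b$, in both cases and for all $j\in S$;
- (b) $u_\theta(F,W\setminus\{j\})-u_\theta(F,W)\le2\omega^2\theta+D/b\le\delta_0/s_1$, for all $j\in S\cap(W\setminus F)$;
- (c) the fraction of tasks with $Q_t(0)>\eta_t+M$ is at most $\delta/30+D/b\le\delta_0$.

None of these quantities depends on $T$, so this one event covers every restart. Assume that it holds. By (b), no true group is ever excluded, and so $S\subseteq T$ throughout.

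*Progress in a forward stage.* Put $N=\lceil4kL\Lambda(L)\rceil$, and note that $N+1\le s$. Lemma 2 and (a) give
$$v\le N\max_{j\in S}g_j+\frac{2\delta_0}3+\frac{(N+1)D}b\le N\max_{j\in S}g_j+\delta_0 .$$

Suppose that at the start of the stage at most a fraction $p$ of the tasks have $\varphi_t\ge ce^L$. The values $\varphi_t$ do not increase during the stage, so $v\ge u_c-p$ throughout. Since $S\subseteq T$, each step decreases $\Psi=\Psi_{c,L}$ by at least
$$(u_c-p-\delta_0)_+/N. \tag{8}$$

Because $\Psi\le u_c$, the quantity $(\Psi-p-\delta_0)_+$ contracts by a factor $1-1/N$ at each step. After $N\lceil\log(1/\delta_0)\rceil$ steps, we have $\Psi\le p+2\delta_0$. Now sum (8) over the remaining $N$ steps, using that $\Psi\ge0$ and that $u_c$ is nonincreasing. At the end of the stage,
$$u_c\le2p+3\delta_0. \tag{9}$$

*Conclusion.* In step 3, a task with $Q_t(0)\le\eta_t+M$ starts with $\varphi_t\le M/\varepsilon<ae^{L_1}$. By (c), we may take $p=\delta_0$, and (9) gives $u_a\le5\delta_0$.

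In step 4 we have $\theta e^{L_2}=2a$. We may therefore take $p=5\delta_0$, and (9) gives $u_\theta\le13\delta_0$.

In the last execution of step 5, each of at most $s_1$ removals increases $u_\theta$ by at most $\delta_0/s_1$. Thus $u_\theta(F,F)\le14\delta_0<\delta$. By (3), the inequality $\varphi_t(F,F)\le\theta$ is exactly the inequality in (4). □

**Proof of Theorem 2.** *Construction.* Let $m=2\lfloor k\omega/100\rfloor\ge2k$, and let $S$ be a uniformly random set of $k$ groups. Independently, draw i.i.d. vectors $z_{tj}\sim\bar x+\sigma\xi$ for all $t$ and all $j\le m$. Set $\beta^*_{t,j}=z_{tj}$ for $j\in S$, and $\beta^*_{t,j}=0$ otherwise. Define
$$\pi(v)=\sqrt{\sigma^2+\|v\|^2},\qquad P=\Big\{w\in[0,1]^m:\sum_jw_j=\frac m2\Big\},\qquad P_S=\Big\{w\in P:\sum_{j\in S}w_j\ge\frac k4\Big\},$$
$$Q_t(\beta)=\max_{w\in P_S}\Big\{\sum_jw_j\,\pi(\beta_j-z_{tj})-\frac\sigma2\|w\|^2\Big\}.$$

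The function $f_t=Q_t(\beta_t^*+\cdot)$ is convex. It depends only on $S$ and on the $z_{tj}$ with $j\notin S$, so the instance belongs to the model. The maximizer $w$ is unique, lies in $[0,1]^m$, and is a $(1/\sigma)$-Lipschitz function of the vector $(\pi(\beta_j-z_{tj}))_j$. Also, $\pi$ is $1$-Lipschitz with a $(1/\sigma)$-Lipschitz gradient. This proves the first assertion.

*The target level.* Let $\bar\pi=\mathbb E\pi(z_{tj})$. By (5), $\bar\pi^2\ge R^2-3\sigma^2$, and so $\bar\pi\ge R-2\sigma$. The variables $|\pi(z_{tj})-\bar\pi|/\sigma$ have mean at most $2$ and uniformly exponential tails. By Bernstein's inequality, except with probability $be^{-m/C}$,
$$\sum_j|\pi(z_{tj})-\bar\pi|\le3m\sigma\quad\text{for all }t. \tag{10}$$
On this event,
$$Q_t(\beta_t^*)\le\eta:=\bar\pi m/2+3m\sigma-k(\bar\pi-\sigma)/4 .$$
Take $\eta_t=\max\{\eta,f_t(0)\}$. This is a valid level, and it equals $\eta$ on the event (10).

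*Indistinguishability.* Define $Q_t^0$ by replacing $P_S$ with $P$, and run the algorithm on the $Q_t^0$ with levels $\eta$. This run is independent of $S$.

Associate a point with each query. For a first-order query, take the queried point. For a program (3), take a minimizer, which exists because $Q_t^0$ is coercive. Let $w\in P$ be the maximizer that defines $Q_t^0$ at that point.

If $w\in P_S$, then $Q_t$ and $Q_t^0$ have the same value and gradient there. The query then has the same answer for both functions; for a program (3), this follows from first-order optimality. For fixed $w\in P$, Hoeffding's inequality for sampling without replacement [21] gives $\mathbb P(w\notin P_S)\le e^{-k/8}$.

For each output $\hat\beta_t$ of this run, also choose $w\in P$ to be the indicator of $m/2$ groups on which $\hat\beta_t$ vanishes. Except with probability $(N+b)e^{-k/8}$, all the chosen vectors $w$ lie in $P_S$. If (10) also holds, the two runs coincide, and
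$$Q_t(\hat\beta_t)\ge\frac{\bar\pi m}2-3m\sigma-\frac{m\sigma}4\ge\eta+\frac{k(R-3\sigma)}4-\frac{25}4m\sigma\ge\eta+\frac{kR}{10}.$$
The last step uses $\sigma\le R/100$ and $m\sigma\le kR/50$. □

**Proof of Theorem 3.** Let $Q^*=b^{-1}\sum_tf_t(0)$. For a deterministic set $F$, the function $\psi(x)=\inf_{\beta\in\mathbb R^F}f_t(\beta-x)$ on $\mathbb R^S$ is convex and $K$-Lipschitz in each block. Since $\psi(0)\le f_t(0)$, we have $\langle x,\nabla\psi\rangle\ge\psi-f_t(0)$ almost everywhere.

Apply Lemma 1 to each block $j\in S$, with $\tau=\varepsilon/(8KkR)$. For $\tilde\psi$, take the corresponding function for $F\cup\{j\}$, which does not depend on $x_j$. Using (5) and averaging over tasks gives
$$\mathbb E\Phi(F)-Q^*\le\Lambda\sum_{j\in S}\mathbb E\bigl[\Phi(F)-\Phi(F\cup\{j\})\bigr]+\varepsilon/4 .$$

Each $\psi$ is $K\sqrt k$-Lipschitz on $\mathbb R^S$. By (5), Bernstein's inequality and a union bound, with probability at least $1-\delta$,
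$$|\Phi(F)-\mathbb E\Phi(F)|\le\varepsilon/(12k\Lambda)\quad\text{for all }|F|\le s .$$
On this event, every $F$ with $|F|<s$ satisfies
$$\Phi(F)-Q^*-\varepsilon/2\le k\Lambda\max_j\bigl[\Phi(F)-\Phi(F\cup\{j\})\bigr].$$
The positive part of the left side starts below $2KkR$ and contracts by a factor $1-1/(k\Lambda)$ at each step. After $s$ steps it is at most $\varepsilon/2$. □

### 2.3. The Benefit of the Proposed Algorithm

#### 2.3.1. Comparison with Group-FoBa-OMP

The gradient rule of [5] does not have the guarantee of Theorem 1. Take noiseless least squares with one true column $e_0$ and $m-1$ false columns $2e_0+Be_i$, where $B^2=4m$. Use this design in every task.

After $n$ false columns have been fitted, the loss of task $t$ is $(\beta_t^*)^2B^2/(B^2+4n)$. Every unselected false column has twice the gradient of the true column. The cost of deleting a selected column, divided by the last forward gain, is
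$$\frac{(B^2+4)(B^2+4n-4)}{B^2(B^2+4n)}\ge1 ,$$
so no backward step occurs. Group-FoBa-OMP must therefore select all $m-1$ false columns before it halves the loss, whatever the coefficients and the number of tasks.

#### 2.3.2. Comparison with Plain Forward Selection

The factor $\log(1/\varepsilon)$ is necessary for plain forward selection. Let $S=\{1,2\}$ with standard Gaussian coefficients, and let
$$f_t(\Delta)=\sum_{\ell=1}^n10^{-\ell}\bigl(\Delta_1+(-1)^\ell\Delta_2+\Delta_{\ell+2}\bigr)^2 .$$
Suppose that the false coordinates of the first $\ell-1$ terms have been selected, where $\ell<n$. In units of $10^{-\ell}$, the remaining terms with the parity of $\ell$ have total weight $A\in[1,1.02]$. The others have total weight $B\in[0.1,0.11]$. The expected loss after the next step is

- $4AB/(A+B)\ge0.36$ if a true coordinate is added;
- $2(A-1+B)\le0.26$ if coordinate $\ell+2$ is added;
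- at least $2$ otherwise.

This ordering persists when the empirical second moments of $\beta_1^*$, $\beta_2^*$ and $\beta_1^*\pm\beta_2^*$ are within ten percent of their means. Forward selection then takes the false coordinates in order. For $\varepsilon\ge10^{-n}$ it needs $\Omega(\log(1/\varepsilon))$ groups, whereas Algorithm 1 returns $O((\log\log(1/\varepsilon))^2)$ for fixed $\delta$.

Theorem 3 has one additional logarithm, which comes from the truncation in Lemma 1. Thus it is tight in the sense that a logarithmic dependence is unavoidable; we do not determine the exact power.

## 3. Results

This section derives two consequences of Theorem 1. No numerical experiments are reported.

### 3.1. Estimation and Support Recovery

For each task satisfying (4), choose $\hat\beta_t\in\mathbb R^F$ with $Q_t(\hat\beta_t)\le\eta_t+2\varepsilon$. For the other tasks, put $\hat\beta_t=0$.

**Corollary 1.** *Let $\delta\le1/10$. Suppose that, for every $t$, each $\beta$ with at most $s_2$ nonzero groups and $Q_t(\beta)\le\eta_t+2\varepsilon$ satisfies $\max_j\|\beta_j-\beta^*_{t,j}\|\le r$. Suppose also that each $j\in S$ has $\|\beta^*_{t,j}\|>2r$ on at least two thirds of the tasks. Then, on the event of Theorem 1,*
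$$S=\bigl\{j:\ \|\hat\beta_{t,j}\|>r\text{ on more than half of the tasks}\bigr\}.$$

**Proof.** A true group exceeds $r$ on at least a fraction $2/3-\delta>1/2$ of the tasks. A false group never does. □

The first hypothesis is an identifiability condition. For differentiable losses, it follows from restricted strong convexity $\rho_-$ on $s_2+k$ groups. Solving the defining quadratic inequality gives
$$r=\max_t\Bigg\{\frac{2\sqrt{s_2+k}\,\|\nabla Q_t(\beta_t^*)\|_{2,\infty}}{\rho_-}+\sqrt{\frac{2(\eta_t-Q_t(\beta_t^*)+2\varepsilon)}{\rho_-}}\Bigg\}.$$

### 3.2. Least Squares and Robust Regression

Let $y_t=X_t\beta_t^*+e_t$ and $Q_t(\beta)=\ell_t(y_t-X_t\beta)$, where $\ell_t$ is convex. This is (2) with $f_t(\Delta)=\ell_t(e_t-X_t\Delta)$. Theorem 1 applies to arbitrary designs and noise vectors that are independent of the perturbation. It covers the squared, absolute, quantile, Huber and maximum losses.

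For an explicit case, take $e_t=0$, $\ell_t=\|\cdot\|$, $\eta_t=0$ and a fixed $\delta\le1/10$. Suppose that each block of $X_t$ has operator norm at most $1$, and that any $s_2+k$ blocks have least singular value at least $\kappa^{-1/2}$.

We may choose $M=85kR/\delta$ and $\varepsilon=\sigma/(32\sqrt\kappa)$, which gives $r=\sigma/16$. Since $\mathbb P(\|\beta^*_{t,j}\|\le\sigma/8)\le1/8$, inequality (6) verifies the second hypothesis of Corollary 1. Thus $S$ is recovered exactly, with probability at least $1-2\delta$, from a singular value condition on
$$O\bigl(k\omega\log^2(2k\omega\log(e\kappa))\bigr)$$
groups. The worst-case analysis of [8] needs such a condition at order $\kappa k$.

## 4. Discussion

For tasks with a shared support and perturbed coefficients, convexity alone is enough for efficient group selection. The attainable model size is $k\omega$ up to logarithmic factors, and the lower bound uses no complexity assumption.

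The separation of the loss into tasks matters. For a single convex smooth function with large groups of size $q$ and centered Gaussian coefficients, Theorem 2 requires $\Omega(k\sqrt q)$ groups. If the loss splits into $q$ scalar tasks and $q$ is large enough, Theorem 1 needs only $\widetilde O(k)$.

The results have limits. The benchmark is the planted vector, and Theorem 1 needs target levels. The translation model (2) does not include logistic regression. The constants are not optimized, and the required number of tasks is at least quadratic in $k$. Whether $\widetilde O(k\omega)$ groups can be found efficiently for a single arbitrary convex function remains open.

## References

1. Natarajan, B.K. Sparse approximate solutions to linear systems. *SIAM J. Comput.* **1995**, *24*, 227–234.
2. Zhang, T. Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inf. Theory* **2011**, *57*, 4689–4708.
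3. Liu, J.; Fujimaki, R.; Ye, J. Forward-backward greedy algorithms for general convex smooth functions over a cardinality constraint. arXiv:1401.0086.
4. Qian, W.; Li, W.; Sogawa, Y.; Fujimaki, R.; Yang, X.; Liu, J. An interactive greedy approach to group sparsity in high dimensions. arXiv:1707.02963.
5. Peng, Z.; Zheng, G.; Huang, W. Group forward–backward orthogonal matching pursuit for general convex smooth functions. *Axioms* **2024**, *13*, 774.
6. Shalev-Shwartz, S.; Srebro, N.; Zhang, T. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.* **2010**, *20*, 2807–2832.
7. Axiotis, K.; Yasuda, T. Performance of $\ell_1$ regularization for sparse convex optimization. arXiv:2307.07405.
8. Axiotis, K.; Sviridenko, M. Sparse convex optimization via adaptively regularized hard thresholding. arXiv:2006.14571.
9. Lin, H.; Mirrokni, V.; Woodruff, D.P. The condition-number barrier in sparse least squares. arXiv:2608.02588.
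10. Gribonval, R.; Rauhut, H.; Schnass, K.; Vandergheynst, P. Atoms of all channels, unite! *J. Fourier Anal. Appl.* **2008**, *14*, 655–687.
11. Eldar, Y.C.; Rauhut, H. Average case analysis of multichannel sparse recovery using convex relaxation. arXiv:0904.0494.
12. Davies, M.E.; Eldar, Y.C. Rank awareness in joint sparse recovery. arXiv:1004.4529.
13. Chandrasekaran, G.; Meka, R.; Stavropoulos, K. Sparse linear regression is easy on random supports. arXiv:2511.06211.
14. Spielman, D.A.; Teng, S.-H. Smoothed analysis of algorithms. *J. ACM* **2004**, *51*, 385–463.
15. Stein, C.M. Estimation of the mean of a multivariate normal distribution. *Ann. Stat.* **1981**, *9*, 1135–1151.
16. Das, A.; Kempe, D. Submodular meets spectral. In Proceedings of ICML, 2011.
17. Elenberg, E.R.; Khanna, R.; Dimakis, A.G.; Negahban, S. Restricted strong convexity implies weak submodularity. arXiv:1612.00804.
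18. Beier, R.; Vöcking, B. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* **2006**, *35*, 855–881.
19. Nemhauser, G.L.; Wolsey, L.A. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.* **1978**, *3*, 177–188.
20. Bobkov, S.; Ledoux, M. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Relat. Fields* **1997**, *107*, 383–400.
21. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
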